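\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Locating the error of Nystr\"om approximations\\ to sign-regular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-accuracy Nystr\"om schemes decide when to stop by inspecting a few random columns of a Schur complement, so they can miss an error that sits elsewhere. We ask whether the $k$ columns already selected reveal the rows in which the errors of all the other columns are large. We show that they do for every sign-regular matrix with positive entries, a class that includes the totally positive matrices. If the entries vary by a factor $\gamma$, then the output of row pivoting determines $O(k\log 2\gamma)$ \emph{witness rows} on which every column of the error attains its maximum up to a constant factor. This number does not depend on the matrix size $m\times n$, and it is sharp. Witnesses yield a deterministic error certificate and a strong rank-revealing LU factorization at a cost linear in $m+n$. They also yield a rank-$k$ approximation within a factor $1+\varepsilon$ of the truncated SVD, in both the 2-norm and the Frobenius norm, at a cost nearly linear in $m+n$. No incoherence, smoothness, or singular value gap is assumed.
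\end{abstract}

\noindent\textbf{Key words.} Nystr\"om method, cross approximation, Schur complement, total positivity, error certificate, strong rank-revealing factorization

\smallskip
\noindent\textbf{AMS subject classifications.} 15A23, 15B48, 65F55

\section{Introduction}\label{sec:intro}

Nystr\"om and cross approximation methods compress a matrix $A\in\mathbb{R}^{m\times n}$ while reading only a few of its rows and columns. A nonsingular $k\times k$ \emph{pivot block} $A_{\I,\J}$ defines
\begin{equation}\label{eq:uvs}
U=A_{:,\J}A_{\I,\J}^{-1},\qquad V^T=A_{\I,\J}^{-1}A_{\I,:},\qquad S=A-UA_{\I,:}.
\end{equation}
The error $S$ is the Schur complement of the pivot block, padded with zero rows and columns. The factors $U$ and $V$ are cheap to compute, but $S$ is as large as $A$.

The high-accuracy Nystr\"om (HAN) schemes of Xia \cite{xia} alternate row and column pivoting to keep the entries of $U$ and $V$ small. They sample columns of $S$ uniformly, both to enlarge the pivot block and to estimate the error. The schemes are heuristic, but in tests they come close to the SVD on nonsymmetric rectangular matrices. Their supporting analysis assumes that the pivot block is strong rank revealing in the sense of \cite{mg}:
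\begin{equation}\label{eq:srr}
\|U\|_{\max},\ \|V\|_{\max}\le c,\qquad
\sigma_i(A_{\I,\J})\ge\frac{\sigma_i(A)}{f},\qquad
\sigma_j(S)\le f\sigma_{k+j}(A),
\end{equation}
for $1\le i\le k$ and $1\le j\le\min\{m,n\}-k$, with $c$ and $f$ of modest size. The algorithms that guarantee (\ref{eq:srr}) for general matrices search all of $S$ \cite{dgty,mg}. Some structure is needed to avoid this, since even estimating $\|S\|_F$ takes $\Omega(n)$ columns in the worst case \cite{lpp}.

The purpose of this work is to answer a question suggested by this design. The columns of $S$ are sampled blindly, although $U$ and $V$ are known in full. \emph{Do $U$ and $V$ already tell us where $S$ is large?} We show that they do when $A$ has positive entries and is \emph{sign regular}, which means that no two minors of the same order have opposite signs. Examples are Gaussian kernel matrices on the line, off-diagonal blocks of completely monotone kernels on the line, and off-diagonal blocks of boundary Schur complements of planar networks. Let
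\[
\gamma=\frac{\max_{i,j}A_{ij}}{\min_{i,j}A_{ij}}
\]
be the \emph{contrast} of $A$. Our costs depend on it only through $\log\gamma$. The results are as follows.

\begin{enumerate}
\item \emph{Witness rows.} Let $\|U\|_{\max}\le c$ and $\lambda>1$. From $U$ alone we select at most $2k\lceil\log_\lambda(2c\gamma)\rceil$ rows on which every column of $S$ attains its maximum up to the factor $\lambda$. Any rule based on $A_{:,\J}$ needs $2k\lceil\log_\lambda\gamma\rceil$ rows in the worst case. Together with witness columns, these rows certify $\|S\|_{\max}$ from a submatrix whose size does not depend on $m$ or $n$.

\item \emph{Recovery of the Schur complement.} From $O(k\eta^{-2}\log(mc\gamma))$ rows, again selected from $U$ alone, we recover every column of $S$ to relative accuracy $\eta$.

\item \emph{Certified pivoting.} Progressive alternating direction pivoting, with witnesses in place of random samples, achieves (\ref{eq:srr}) with $f=O(k\sqrt{mn})$. For target rank $r$, bounded $\gamma$, and $r^2\le m+n$, it costs $O(r^2(m+n)\log 2r)$. This is a logarithmic factor more than the cost given in \cite{xia} for the fastest HAN schemes.

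\item \emph{Accuracy of the truncated SVD.} A deterministic refinement produces $\hat A$ in factored form with $\|A-\hat A\|_F\le\varepsilon\sigma_{k+1}(A)$. Its cost is $m+n$ times a polynomial in $k$, $1/\varepsilon$, and $\log(mn\gamma)$.
\end{enumerate}

The closest earlier guarantees of nearly linear cost rest on other assumptions. Chiu and Demanet \cite{cd} require incoherent singular vectors. Cortinovis and Ying \cite{cy} analyze uniform sampling followed by pivoting when the factors are incoherent or sparse. Their bounds are probabilistic and contain a factor of order $\sqrt{mn}\,\sigma_1/\sigma_k$. The theory of adaptive cross approximation \cite{beb} uses smoothness of the kernel, and it bounds the error by interpolation errors instead of singular values. For positive semidefinite matrices, the diagonal of $S$ plays the role of our witnesses. For that class, Luan, Pan, and Svadlenka \cite{lps} find a block of nearly locally maximal volume in $O(nr^4\log r)$ operations, and Musco and Woodruff \cite{mw} obtain relative Frobenius error $1+\varepsilon$ by randomization. To our knowledge, none of the four results above was known for totally positive matrices given only through their entries.

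Several ingredients are classical. The sign pattern of $S$ is standard in total positivity \cite{karlin,pinkus}. It underlies the results of Micchelli and Pinkus \cite{mp} and Melkman and Micchelli \cite{mm} that suitable sections of a totally positive kernel give optimal approximations, where the nodes depend on the entire kernel. Trapping a generalized convex function between two interpolants is also an old device; see \cite{kop} for a related use with polynomials. Other borrowed ideas are credited where they appear.

Section \ref{sec:wit} constructs the witnesses and studies the error. Section \ref{sec:alg} gives the two schemes and their analysis. Examples follow in Section \ref{sec:ex} and conclusions in Section \ref{sec:concl}.

\section{Witness rows and an error study}\label{sec:wit}

Throughout, $A$ is sign regular with positive entries and contrast $\gamma$. Minors are allowed to vanish, and index sets are listed in increasing order. In this section $A_{\I,\J}$ is an arbitrary pivot block of order $k\ge1$. All statements about rows also hold for columns, by passing to $A^T$.

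Write $\I=\{i_1<\dots<i_k\}$, $i_0=0$, and $i_{k+1}=m+1$. For $0\le a\le k$, the $a$th \emph{gap} consists of the indices $i$ with $i_a<i<i_{a+1}$. The $a$th column of $U$ is a Lagrange basis vector, equal to $1$ at $i_a$ and to $0$ at the other pivots. We set $U_{i,0}=U_{i,k+1}=0$.

\subsection{Monotonicity of the Schur complement}

After division by a Lagrange basis vector, the error can only grow as we move away from the corresponding pivot.

\begin{lemma}\label{lem:mono}
Let $i\ne p$ lie in the same gap next to $i_a\in\I$, with $i$ between $i_a$ and $p$. If $U_{ia}>0$ and $U_{pa}>0$, then for every $j$ the number $S_{ij}/U_{ia}$ lies in the closed interval between $0$ and $S_{pj}/U_{pa}$.
\end{lemma}

\begin{proof}
We may assume $j\notin\J$. Let $\chi_k,\chi_{k+1}\in\{\pm1\}$ be the weak signs of the minors of orders $k$ and $k+1$. Let $\alpha$ count the elements of $\I$ greater than $i$, and let $\beta$ count the elements of $\J$ greater than $j$. Then
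\begin{equation}\label{eq:sign}
S_{ij}=(-1)^{\alpha+\beta}\,\frac{\det A_{\I\cup\{i\},\J\cup\{j\}}}{\det A_{\I,\J}},
\end{equation}
so $\omega S_{ij}\ge0$ with $\omega=(-1)^{\alpha+\beta}\chi_k\chi_{k+1}$.

Replace $i_a$ by $p$ to get $\I'$. By Cramer's rule, $A_{\I',\J}$ is nonsingular because $U_{pa}\neq0$. Its error matrix is
\[
S'=S-U_{:,a}S_{p,:}/U_{pa},
\]
since this matrix vanishes in the rows $\I'$ and the columns of $A-S'$ lie in the range of $A_{:,\J}$. The replacement moves one pivot across $i$, so it changes $\alpha$ by one. Thus (\ref{eq:sign}) for $\I'$ gives $\omega S'_{ij}\le0$. The two inequalities say that $0\le\omega S_{ij}/U_{ia}\le\omega S_{pj}/U_{pa}$.
\end{proof}

The lemma is useful only where $U_{pa}$ is not too small. The next result shows that one of the two neighboring basis vectors is always large enough. It is a matrix version of the Erd\H{o}s--Tur\'an inequality for adjacent Lagrange polynomials \cite{et}.

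We use two standard facts \cite{karlin,pinkus}. The first is that all minors of $G_\theta=(\theta^{(s-t)^2})_{s,t}$ are positive for $0<\theta<1$, and $G_\theta\to I$ as $\theta\to0$. The second is Fekete's lemma, which concerns a matrix with $p$ columns and at least $p$ rows. If its minors of order $p-1$ in the first $p-1$ columns are positive, and its minors of order $p$ on consecutive rows are positive, then all its minors of order $p$ are positive.

\begin{lemma}\label{lem:et}
If $i$ lies in the $a$th gap, then $\max\{U_{ia},U_{i,a+1}\}\ge\frac1{2\gamma}$.
\end{lemma}

\begin{proof}
Let $B=A_{\I\cup\{i\},\J}$, let $u$ be its first column, and let $t=a+1$ be the position of row $i$ in $B$. There is a unique $y$ with $y^TB=0$ and $y_t=1$. Its other entries are $-U_{i1},\dots,-U_{ik}$. Put $z_s=y_su_s$ and $z_0=z_{k+2}=0$. It suffices to show
\begin{equation}\label{eq:z}
z_{t-1}+z_t+z_{t+1}\le0.
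\end{equation}
Indeed, one of $-z_{t-1}$ and $-z_{t+1}$ is then at least $u_t/2$, and the entries of $u$ differ by a factor at most $\gamma$.

Since $B$ has full column rank, the Cauchy--Binet formula shows that $G_\theta B$ is sign regular with no vanishing minor. The vector $z$ depends continuously on $B$. We may therefore assume that no minor of $B$ vanishes.

Let $\bar B=\diag(u)^{-1}B$. Its first column consists of ones, and $z^T\bar B=0$. Define the $k\times(k-1)$ matrix $D$ by $D_{sl}=\bar B_{s+1,l+1}-\bar B_{s,l+1}$. The minor of $D$ on rows $s,\dots,s+p-1$ and the first $p$ columns equals the minor of $\bar B$ on rows $s,\dots,s+p$ and the first $p+1$ columns. Its sign depends only on $p$. After changing the signs of some columns of $D$, all these minors are positive. By Fekete's lemma and induction on $p$, all minors of $D$ of order $k-1$ are then positive. Hence the left null space of $D$ is spanned by a vector of alternating signs. (For $k=1$ this is trivial.)

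Let $\zeta_s=z_1+\dots+z_s$, so that $\zeta_s=0$ for $s\le0$ and for $s\ge k+1$. Summation by parts turns $z^T\bar B=0$ into $(\zeta_1,\dots,\zeta_k)D=0$. Since $\zeta_t-\zeta_{t-1}=z_t>0$, it follows that $(-1)^{s-t}\zeta_s\ge0$ for all $s$. The left-hand side of (\ref{eq:z}) equals $\zeta_{t+1}-\zeta_{t-2}\le0$.
\end{proof}

We now group the rows outside $\I$. An index $i$ in the $a$th gap is attached to $i_a$ if $U_{ia}\ge U_{i,a+1}$, and to $i_{a+1}$ otherwise. Its \emph{weight} is the larger of these two entries. The indices in one gap that are attached to the same pivot form a \emph{chain}. There are at most $2k$ chains, and they are found from $U$ with $O(m)$ comparisons.

List a chain as $p_1,\dots,p_\ell$ in order of increasing distance from its pivot, with weights $w_1,\dots,w_\ell$. If $\|U\|_{\max}\le c$, the two lemmas give
\begin{equation}\label{eq:chain}
\frac1{2\gamma}\le w_s\le c,\qquad S_{p_s,:}=w_sh_s,
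\end{equation}
where each entry of the row vector $h_s$ keeps one weak sign and is nondecreasing in modulus as $s$ increases.

\subsection{Locating the largest error}

Fix $\lambda>1$ and scan each chain from its far end toward its pivot. Keep $p_\ell$. After that, keep an index whenever its weight exceeds $\lambda$ times the weight of the most recently kept index. The kept indices of all the chains form the set $\R$ of \emph{witness rows}. The same rule applied to $V$ gives the set $\T$ of \emph{witness columns}.

\begin{theorem}\label{thm:wit}
If $\|U\|_{\max}\le c$, then $|\R|\le2k\lceil\log_\lambda(2c\gamma)\rceil$ and
\begin{equation}\label{eq:wit}
\|S_{:,j}\|_\infty\le\lambda\|S_{\R,j}\|_\infty,\qquad 1\le j\le n.
\end{equation}
If also $\|V\|_{\max}\le c$, then $|\T|$ obeys the same bound and
\begin{equation}\label{eq:cert}
\|S_{\R,\T}\|_{\max}\le\|S\|_{\max}\le\lambda^2\|S_{\R,\T}\|_{\max}.
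\end{equation}
\end{theorem}

\begin{proof}
If $d\ge2$ indices are kept in a chain, then $\lambda^{d-1}<2c\gamma$ by (\ref{eq:chain}). This bounds $|\R|$. For each $p_s$ there is a kept $p_t$ in the same chain with $t\ge s$ and $w_s\le\lambda w_t$. By monotonicity,
\[
|S_{p_s,j}|\le\frac{w_s}{w_t}|S_{p_t,j}|\le\lambda|S_{p_t,j}|,
\]
which is (\ref{eq:wit}). Applying the transposed statement to each row of $S_{\R,:}$ gives (\ref{eq:cert}).
\end{proof}

For instance, $\lambda=2c\gamma$ keeps only the far ends of the chains, and then a submatrix of size at most $2k\times2k$ certifies the whole error. In an interior gap, these witnesses mark where one Lagrange basis vector overtakes the next. Volume-based pivoting has no reason to select such rows, as Example \ref{ex:blind} will show.

The number of witnesses is optimal, apart from the factor $2c$ inside the logarithm.

\begin{proposition}\label{prop:sharp}
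Let $k\ge1$ and $\lambda,\gamma,c>1$. There are a matrix $C$ with $k$ columns and a row set $\I$ with $\|CC_{\I,:}^{-1}\|_{\max}\le c$ that have the following property. If a row set $\R$ satisfies (\ref{eq:wit}) for every positive sign-regular $A$ of contrast at most $\gamma$ with $A_{:,\J}=C$, then $|\R|\ge2k\lceil\log_\lambda\gamma\rceil$.
\end{proposition}

\begin{proof}
Let $d=\lceil\log_\lambda\gamma\rceil$, and choose $\mu>\lambda$ with $\mu^{d-1}<\gamma$. Let
\[
v=(\mu^{1-d},\dots,\mu^{-1},1,1,1,\mu^{-1},\dots,\mu^{1-d})^T\in\mathbb{R}^{2d+1},
\]
and let $U_0=\diag(v,\dots,v)$ have $k$ columns. Let $\I$ consist of the centers of the $k$ blocks. For each of the $2kd$ indices $p\notin\I$, take the column of $U_0$ whose block contains $p$. Let $g_p$ agree with this column at $p$ and beyond $p$, as seen from the center, and vanish elsewhere. Then entry $p$ of $g_p$ is at least $\mu$ times every other entry.

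A matrix with nonnegative columns supported on successive disjoint intervals has nonnegative minors. The matrix $U_0$ is of this type. So is $(U_0\ \ g_p)$, after multiplication on the right by a nonsingular matrix. Hence the minors of $(U_0\ \ g_p)$ of order $k+1$ have one weak sign.

Take a $k\times(k+1)$ matrix $M$ with positive minors and contrast less than $\gamma\mu^{1-d}$, such as a submatrix of $G_{\theta'}$ with $\theta'$ near $1$. Put
\[
A^{(p)}=G_\theta\,(U_0\ \ g_p)\begin{pmatrix}M\\ \nu e_{k+1}^T\end{pmatrix},\qquad \J=\{1,\dots,k\}.
\]
Its minors of order $k+1$ have one sign. Its smaller minors are positive for $\nu=0$ by the Cauchy--Binet formula, so they are positive for small $\nu>0$. The matrix $C=A^{(p)}_{:,\J}$ does not depend on $p$ or $\nu$. As $\theta\to0$,
\[
U\to U_0,\qquad \nu^{-1}S_{:,k+1}=G_\theta g_p-U(G_\theta g_p)_{\I}\to g_p.
\]
Choose $\theta$ small and then $\nu$ small. Then $\|U\|_{\max}\le c$, and every $A^{(p)}$ is sign regular with contrast at most $\gamma$. Moreover, (\ref{eq:wit}) fails for $A^{(p)}$ unless $p\in\R$.
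\end{proof}

Rounding destroys the signs of small minors. However, the selection rule never evaluates such a sign, and the certificate survives as long as the pivot block stays well above the noise.

\begin{proposition}\label{prop:noise}
Let $\tilde A=A+\Delta$ with $\|\Delta\|_{\max}\le\nu$, where $\tilde A$ need not be sign regular. Suppose $\tilde A_{\I,\J}$ is nonsingular, and mark the quantities computed from $\tilde A$ with tildes. If $\|\tilde U\|_{\max},\|\tilde V\|_{\max}\le c$ and $8\gamma k(1+kc)\nu\|A_{\I,\J}^{-1}\|_{\max}\le1$, then
\[
\|\tilde S\|_{\max}\le4\lambda^2\|\tilde S_{\tilde\R,\tilde\T}\|_{\max}+10\lambda^2(1+kc)^2\nu.
\]
\end{proposition}

\begin{proof}
From $(U-\tilde U)A_{\I,\J}=\tilde U\Delta_{\I,\J}-\Delta_{:,\J}$ we get $\|U-\tilde U\|_{\max}\le\frac1{8\gamma}$. The same bound holds for $V-\tilde V$. By Lemma \ref{lem:et}, each computed weight is at least $\frac3{8\gamma}$. The corresponding entry of $U$ is therefore between $\frac23$ and $\frac43$ times that weight. So Lemma \ref{lem:mono} applies along the computed chains, and the proof of Theorem \ref{thm:wit} gives $\|S\|_{\max}\le4\lambda^2\|S_{\tilde\R,\tilde\T}\|_{\max}$.

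Let $X=I_m-\tilde U(I_m)_{\I,:}$ and $Y=I_n-(I_n)_{:,\J}V^T$. Then $X\tilde AY=\tilde SY=\tilde S$ and $XAY=XS=S$. Hence
\[
\|\tilde S-S\|_{\max}=\|X\Delta Y\|_{\max}\le2(1+kc)^2\nu.
\]
Combining the two estimates gives the result.
\end{proof}

\subsection{Recovering the Schur complement}

With more rows we can approximate $S$ itself. We use a geometric partition of each chain, like the one of Birg\'e \cite{birge} for monotone densities.

Fix $0<\eta\le1$. In a chain, let $W_s=\sum_{t\ge s}w_t^2$ and $h_0=0$. Mark the position $\ell$. After marking $t'$, mark the largest position $t<t'$ with $W_t>(1+\eta^2)W_{t'}$, as long as there is one. Let $s^+$ be the smallest mark that is at least $s$. Let $s^-$ be the largest mark that is at most $s$, or $0$ if there is none. Define
\[
\hat S_{p_s,:}=w_sh_{s^-},\qquad N_{p_s,:}=w_s|h_{s^+}-h_{s^-}|,
\]
with entrywise absolute values, and let $\hat S$ and $N$ vanish in the rows $\I$. The set $\K$ of all marked rows depends only on $U$. Both $\hat S$ and $N$ are available in factored form once $A_{\K,:}$ has been read.

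\begin{theorem}\label{thm:rec}
If $\|U\|_{\max}\le c$, then $|\K|\le2k\bigl(1+\eta^{-2}\log_2(4mc^2\gamma^2)\bigr)$. Moreover, $|S-\hat S|\le N$ entrywise, and for every $j$,
\begin{equation}\label{eq:rec}
\|N_{:,j}\|_2\le\eta\|S_{:,j}\|_2,\qquad
\|\hat S_{:,j}\|_2^2\le\|S_{:,j}\|_2^2\le(1+\eta^2)\|\hat S_{:,j}\|_2^2.
\end{equation}
\end{theorem}

\begin{proof}
The count follows from $W_1/W_\ell\le4mc^2\gamma^2$ and $\log_2(1+\eta^2)\ge\eta^2$.

Fix a column and a chain. After a change of sign, we may regard $0=h_0\le h_1\le\dots\le h_\ell$ as numbers. Then $h_{s^-}\le h_s\le h_{s^+}$, which gives $|S-\hat S|\le N$ and $|\hat S|\le|S|$. Count $0$ as a mark. For consecutive marks $t<t'$, the marking rule gives
\[
\sum_{t<s<t'}w_s^2=W_{t+1}-W_{t'}\le\eta^2W_{t'}.
\]
Summing over these pairs,
\[
\sum_sw_s^2(h_{s^+}^2-h_{s^-}^2)\le\eta^2\sum_{(t,t')}W_{t'}(h_{t'}^2-h_t^2)=\eta^2\sum_sw_s^2h_{s^-}^2.
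\]
The last step uses $h_{s^-}^2=\sum_{t'\le s}(h_{t'}^2-h_t^2)$. Both $(h_{s^+}-h_{s^-})^2$ and $h_s^2-h_{s^-}^2$ are at most $h_{s^+}^2-h_{s^-}^2$. Summing over the chains proves (\ref{eq:rec}).
\end{proof}

Thus $\|\hat S\|_F^2$ is a deterministic counterpart of the randomized error estimator in \cite[Section 3.3]{xia}, and it is always correct to within the factor $1+\eta^2$. In addition, the same rows improve the approximation:
\begin{equation}\label{eq:ahat}
\hat A=UA_{\I,:}+\hat S\quad\text{satisfies}\quad \rank\hat A\le k+|\K|,\quad \|A-\hat A\|_F\le\eta\|S\|_F.
\end{equation}

\section{Certified Nystr\"om schemes}\label{sec:alg}

We now use the witnesses to construct approximations. Costs are counted in exact arithmetic. Reading an entry of $A$ costs $O(1)$ and, as usual, an SVD of order $d$ is counted as $O(d^3)$.

\subsection{Progressive pivoting with witnesses}\label{sub:prog}

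The \emph{volume} of a square matrix is the modulus of its determinant. The following scheme combines the progressive alternating direction pivoting of \cite{xia} with the volume-increasing exchanges used in rank-revealing factorizations \cite{dgty,ge,mg}. Its inputs are a constant $c>1$, a maximum rank $r$, and a tolerance $\tau\ge0$. It starts from $\I=\J=\{1\}$, and $k$ denotes the current order.

\begin{enumerate}
\item\label{st:piv} (\emph{Row and column pivoting}) While some $|U_{ia}|>c$ or some $|V_{jb}|>c$, replace the $a$th pivot row by $i$ or the $b$th pivot column by $j$, respectively, and update $U$ and $V$.

\item\label{st:wit} (\emph{Witness sampling}) Form $\R$ and $\T$ with $\lambda=c$. If $S_{\R,\T}$ has no nonzero entry, set $s=0$, accept the pivot block, and exit. Otherwise let $s=S_{pq}$ be an entry of $S_{\R,\T}$ of largest modulus, and let $B=A_{\I\cup\{p\},\J\cup\{q\}}$.

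\item\label{st:ex} (\emph{Exchange}) If a $k\times k$ submatrix of $B$ has more than $c$ times the volume of $A_{\I,\J}$, make it the pivot block and return to Step \ref{st:piv}.

\item\label{st:acc} (\emph{Accuracy check and expansion}) Accept the pivot block. If $k=r$ or $c^2|s|\le\tau$, exit. Otherwise make $B$ the pivot block and return to Step \ref{st:piv}.
\end{enumerate}

Write $P=A_{\I,\J}$. With row $p$ and column $q$ placed last, the volume ratios in Step \ref{st:ex} are the moduli of the entries of
\begin{equation}\label{eq:adj}
sB^{-1}=\begin{pmatrix}sP^{-1}+V_{q,:}^TU_{p,:}&-V_{q,:}^T\\-U_{p,:}&1\end{pmatrix}.
\end{equation}
Let $\delta_k=\min\{\|A-X\|_{\max}:\rank X\le k\}$. The next lemma is the inequality behind the bound $(k+1)^2\delta_k$ of Goreinov and Tyrtyshnikov \cite{gt} for blocks of globally maximal volume.

\begin{lemma}\label{lem:det}
Let $B$ be a submatrix of $A$ of order $k+1\geq 2$ whose $k\times k$ submatrices have volumes at most $v$. Then $|\det B|\le(k+1)^2\delta_kv$.
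\end{lemma}

\begin{proof}
Assume $B$ is nonsingular. There are $Z$ with $\|Z\|_{\max}\le\delta_k$ and $x\ne0$ with $(B-Z)x=0$. Then
\[
\|x\|_1=\|B^{-1}Zx\|_1\le(k+1)^2\|B^{-1}\|_{\max}\delta_k\|x\|_1,
\]
and $\|B^{-1}\|_{\max}\le v/|\det B|$.
\end{proof}

\begin{theorem}\label{thm:alg}
Every accepted pivot block satisfies
\begin{equation}\label{eq:max}
|s|\le\|S\|_{\max}\le c^2|s|\le c^3(k+1)^2\delta_k,
\end{equation}
and it satisfies (\ref{eq:srr}) with $f=3c^4k\sqrt{mn}$. For fixed $c$, the scheme changes the pivot block $O(r\log2r+\log\gamma)$ times, and its total cost is
\begin{equation}\label{eq:cost}
O\Bigl((r\log2r+\log\gamma)\bigl(r(m+n)+r^3\log^22\gamma\bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Step \ref{st:piv} ensures $\|U\|_{\max},\|V\|_{\max}\le c$. The first two inequalities in (\ref{eq:max}) are (\ref{eq:cert}). In particular, $s=0$ implies $S=0$. If $s\neq0$, the last inequality follows from Lemma \ref{lem:det} with $|\det B|=|s||\det P|$ and $v=c|\det P|$.

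By (\ref{eq:adj}), acceptance implies $|s|\|P^{-1}\|_{\max}\le c+c^2$. Hence $\|S\|_{\max}\|P^{-1}\|_{\max}\le2c^4$, and
\begin{equation}\label{eq:f}
\|S\|_2\|P^{-1}\|_2+\|U\|_2\|V\|_2\le(2c^4+c^2)k\sqrt{mn}\le f.
\end{equation}
The passage from such a bound to (\ref{eq:srr}) is standard \cite{mg}, and we include it for completeness. From $A=UPV^T+S$, we get for $i\le k$
\[
\sigma_i(A)\le\|U\|_2\|V\|_2\sigma_i(P)+\|S\|_2\le f\sigma_i(P).
\]
Next, permute $P$ to the leading position, so that $U=\binom IE$, $V=\binom IF$, and $S=\diag(0,S_0)$. Suppose $\sigma_j(S)>0$, and let $Y$ be the pseudoinverse of a rank-$j$ truncated SVD of $S_0$. The matrix
\[
X=\begin{pmatrix}I&-F^T\\&I\end{pmatrix}\begin{pmatrix}P^{-1}&\\&Y\end{pmatrix}\begin{pmatrix}I&\\-E&I\end{pmatrix}
\]
has rank $k+j$ and satisfies $XAX=X$. So $\|Ax\|_2\ge\|x\|_2/\|X\|_2$ on the range of $X$, and (\ref{eq:f}) gives
\[
\frac1{\sigma_{k+j}(A)}\le\|X\|_2\le\|P^{-1}\|_2+\frac{\|U\|_2\|V\|_2}{\sigma_j(S)}\le\frac f{\sigma_j(S)}.
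\]

It remains to count the steps. The initial volume is at least $\delta_0/\gamma$, where $\delta_0=\|A\|_{\max}$. Each replacement in Step \ref{st:piv} or \ref{st:ex} multiplies the volume by more than $c$. The expansion from order $l$ multiplies it by $|s|\ge\|S\|_{\max}/c^2\ge\delta_l/c^2$. On the other hand, by Lemma \ref{lem:det} and induction, no submatrix of order $k$ has volume above $(k!)^2\delta_0\cdots\delta_{k-1}$. If the scheme is at order $k$ after $t$ replacements in total, then $\delta_0,\dots,\delta_{k-1}$ are positive and
\[
c^t\le\gamma\,c^{2k}(k!)^2.
\]
Hence $t=O(r\log2r+\log\gamma)$.

Each change reads at most one new row and one new column. Up to reordering and padding with zeros, it modifies $P^{-1}$, $U$, and $V$ by terms of bounded rank, at a cost of $O(r(m+n))$. Step \ref{st:wit} evaluates $O(r^2\log^22\gamma)$ entries of $S$ at a cost of $O(r)$ each. This gives (\ref{eq:cost}).
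\end{proof}

The property (\ref{eq:srr}) assumed in \cite{xia} is thus attained without forming $S$. The count (\ref{eq:cost}) involves neither $\tau$ nor the singular values, so a high accuracy costs more only because it needs a higher rank.

\begin{remark}\label{rem:strict}
Suppose no minor of $A$ vanishes. Then the ordering of $A$ need not be known. Sorting the entrywise ratio of two columns gives the row order up to reversal, which preserves sign regularity. Two rows give the column order in the same way.

In this case $\gamma$ can also be removed from (\ref{eq:cost}). Consider the entrywise modulus of $S$ outside the pivot rows and columns. By (\ref{eq:sign}) and its analogue for $2\times2$ minors of $S$, all its $2\times2$ minors have the strict sign $\chi_k\chi_{k+2}$. This matrix is therefore totally monotone, possibly after its columns are reversed. The algorithm of \cite{smawk} finds all row maxima of such a matrix from $O(m+n)$ entries. Using it in Step \ref{st:wit}, and also to start from the largest entry of $A$, gives the cost $O(r^2(m+n)\log2r)$. This variant compares entries of $S$ that may be tiny, and Proposition \ref{prop:noise} does not cover it.
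\end{remark}

\subsection{Refinement to the accuracy of the truncated SVD}

The factor $\sqrt{mn}$ in $f$ can be removed by a second alternating process, in which the pivoting is weighted by the error bounds of Theorem \ref{thm:rec}. Let $[X]_k$ denote a rank-$k$ truncated SVD of $X$, and put
\[
e_*=\|A-[A]_k\|_F,\qquad\Lambda=\log(mn\gamma).
\]
If $\rank A\le k$, the scheme above with $r=k$ and $\tau=0$ detects this and returns $A$ exactly. So we assume $\rank A>k$.

\emph{Weighted pivoting} takes a matrix $Y\in\mathbb{R}^{n\times k}$ of rank $k$ and a nonzero vector $\pi\ge0$. Let $\bar\pi_j=(\pi_j^2+\|\pi\|_2^2/n)^{1/2}$. Row pivoting with $c=2$ on $\diag(\bar\pi)^{-1}Y$ gives a set $\J'=\{j_1,\dots,j_k\}$ such that $H=YY_{\J',:}^{-1}$ satisfies $|H_{jb}|\le2\bar\pi_j/\bar\pi_{j_b}$. This costs $O(nk^2\log2k)$. Indeed, by Hadamard's inequality, partial pivoting comes within a factor $k^{k/2}$ of the largest volume, and each later replacement doubles the volume.

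If a matrix $Z$ has row norms $\|Z_{j,:}\|_2\le\pi_j$, then row $j$ of $HZ_{\J',:}$ has norm at most $2k\bar\pi_j$. Since $\|\bar\pi\|_2=\sqrt2\|\pi\|_2$, we obtain
\begin{equation}\label{eq:wp}
\|HZ_{\J',:}\|_F\le3k\|\pi\|_2,\qquad\|H\|_{\max}\le2\sqrt{n+1}.
\end{equation}

\begin{lemma}\label{lem:ref}
Given a pivot block of order $k$ with $\|U\|_{\max}\le2\sqrt{m+1}$, one can compute another that obeys the same bound and whose error $S'$ satisfies
\[
\|S'\|_F\le16k^2e_*+\tfrac12\|S\|_F.
\]
This reads $O(k^5\Lambda)$ rows and $k$ columns and costs $(m+n)(k\Lambda)^{O(1)}$.
\end{lemma}

\begin{proof}
Form $\hat A$ in (\ref{eq:ahat}) and $N$ with $\eta=1/(64k^2)$. Compute $L=[\hat A]_k=XY^T$, where $Y$ has $k$ orthonormal columns. Let $Z=A-L$, which is nonzero. Its row and column norms are bounded by the computable numbers
\[
\rho_i=\|(\hat A-L)_{i,:}\|_2+\|N_{i,:}\|_2,\qquad
\pi_j=\|(\hat A-L)_{:,j}\|_2+\|N_{:,j}\|_2.
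\]
We have $\|\hat A-L\|_F\le\|\hat A-[A]_k\|_F\le e_*+\eta\|S\|_F$. Hence both $\|\rho\|_2$ and $\|\pi\|_2$ are at most $t=e_*+2\eta\|S\|_F$.

For the column step, apply weighted pivoting to $(Y,\pi)$ to get $\J'$ and $H$. Since $L=L_{:,\J'}H^T$,
\[
Z':=A-A_{:,\J'}H^T=Z-Z_{:,\J'}H^T.
\]
Read the columns $\J'$ and compute $\rho_i'=\rho_i+\|Z_{i,\J'}H^T\|_2$. These numbers bound the row norms of $Z'$. By (\ref{eq:wp}) applied to $Z^T$, we have $\|\rho'\|_2\le(1+3k)t\le4kt$.

Choose $k$ independent columns $\J''\subset\J'\cup\J$ whose span contains the range of $A_{:,\J'}$. This is possible because $A_{:,\J}$ has rank $k$. For the row step, apply weighted pivoting to $(A_{:,\J''},\rho')$ to get $\I'$ and $U'=A_{:,\J''}A_{\I',\J''}^{-1}$. Interpolation at $\I'$ reproduces $A_{:,\J'}H^T$ exactly, so $S'=Z'-U'Z'_{\I',:}$. By (\ref{eq:wp}), $\|U'\|_{\max}\le2\sqrt{m+1}$ and
\[
\|S'\|_F\le4k\|\rho'\|_2\le16k^2t=16k^2e_*+\tfrac12\|S\|_F.
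\]
Every matrix whose SVD, row norms, or column norms were computed is known in factored form with inner dimension $O(k^5\Lambda)$. This gives the cost.
\end{proof}

\begin{theorem}\label{thm:svd}
Let $0<\varepsilon\le1$. A deterministic algorithm reads $(k\Lambda/\varepsilon)^{O(1)}$ rows and columns of $A$, costs $(m+n)(k\Lambda/\varepsilon)^{O(1)}$, and returns $\hat A$ and $[\hat A]_k$ in factored form with
\begin{equation}\label{eq:svd}
\|A-\hat A\|_F\le\varepsilon\,\sigma_{k+1}(A).
\end{equation}
Consequently, $|\sigma_j(\hat A)-\sigma_j(A)|\le\varepsilon\sigma_{k+1}(A)$ for all $j$, and
\[
\|A-[\hat A]_k\|\le(1+2\varepsilon)\|A-[A]_k\|
\]
in both the 2-norm and the Frobenius norm.
\end{theorem}

\begin{proof}
Run the scheme of Section \ref{sub:prog} with $c=2$, $r=k$, and $\tau=0$. By (\ref{eq:srr}), $\|S\|_F\le fe_*$. After $\lceil\log_2f\rceil=O(\Lambda)$ applications of Lemma \ref{lem:ref}, we have a pivot block with
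\[
\|S\|_F\le33k^2e_*,\qquad\|U\|_{\max}\le2\sqrt{m+1}.
\]

We first compare $e_*$ with $\sigma_{k+1}(A)$. Take $\eta=1/(66k^2)$ in (\ref{eq:ahat}), and let $d=|\K|=O(k^5\Lambda)$. This gives a matrix of rank at most $k+d$ within Frobenius distance $e_*/2$ of $A$. Therefore
\[
e_*^2=\sum_{j>k}\sigma_j(A)^2\le d\,\sigma_{k+1}(A)^2+e_*^2/4,
\]
and so $e_*\le2\sqrt d\,\sigma_{k+1}(A)$.

Now take $\eta=\varepsilon/(66k^2\sqrt d)$ in (\ref{eq:ahat}). This reads $O(k^{10}\Lambda^2\varepsilon^{-2})$ rows and gives (\ref{eq:svd}). The singular value bound is Weyl's inequality. Finally, in either norm,
\[
\|A-[\hat A]_k\|\le\|A-\hat A\|+\|\hat A-[A]_k\|\le2\|A-\hat A\|_F+\|A-[A]_k\|,
\]
and $\sigma_{k+1}(A)\le\|A-[A]_k\|$.
\end{proof}

The powers of $k$ in this theorem are large, and we have not optimized them. It should be read as a complexity result. The scheme intended for computation is the one in Section \ref{sub:prog}.

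\section{Examples}\label{sec:ex}

We give two families covered by the results, and one matrix on which witnesses and uniform samples behave differently. The examples are analytical. No numerical tests have been run.

\begin{example}
Let $A_{ij}=\kappa(x_i,y_j)$ with increasing real points. The Gaussian kernel $e^{-\alpha(x-y)^2}$ with $\alpha>0$ is totally positive \cite{karlin}, and the two point sets may overlap. Here $\log\gamma\le\alpha\max|x_i-y_j|^2$.

If all $x_i<y_j$, then any finite kernel $\int_0^\infty e^{-t(y-x)}\,d\mu(t)$ with a nonzero measure $\mu\ge0$ is sign regular, by the integral form of the Cauchy--Binet formula. This covers the nonzero completely monotone functions of the distance. For $|x-y|^{-\alpha}$ on two adjacent intervals of a uniform grid, $\log\gamma=O(\alpha\log(m+n))$. Thus the sets need not be well separated. The schemes use neither the points nor the formula for $\kappa$.
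\end{example}

\begin{example}
Consider a connected graph with positive edge weights, embedded in a disc with its boundary nodes on the circle. Eliminate the interior nodes from its Laplacian. Let $-A$ be the block of the resulting matrix that couples two disjoint boundary arcs. With the arcs listed in opposite circular directions, all minors of $A$ are nonnegative \cite{cim}. An entry is positive when its two nodes are joined by a path with no other boundary node. Such blocks arise in direct solvers for five-point discretizations of $-\nabla\cdot(a\nabla u)$. When their entries are positive, our results apply however rough the coefficient $a>0$ is.
\end{example}

\begin{example}\label{ex:blind}
Let $A_{ij}=\min\{x_i,x_j\}$ with $x=(1,\dots,1,2,3,\dots,3)\in\mathbb{R}^n$, where $x_p=2$. This Green's matrix has nonnegative minors \cite{pinkus}, rank $3$, and $\gamma=3$. Take $\I=\J=\{1,n\}$. Every row of $U=V$ equals $(1,0)$ or $(0,1)$, except that row $p$ equals $(\frac12,\frac12)$. So no row or column replacement increases the volume.

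The only nonzero entry of $S$ is $S_{pp}=\frac12$. An estimator based on $b$ uniformly sampled columns outside $\J$ therefore reports zero error with probability $1-b/(n-2)$. On the other hand, $p$ is the far end of its chain, so it belongs to both $\R$ and $\T$. The certificate finds the error exactly, and one expansion recovers $A$.
\end{example}

\section{Conclusions}\label{sec:concl}

For sign-regular matrices with positive entries, the interpolation matrices of a Nystr\"om approximation determine where its error must be sampled. The number of witness rows is independent of the matrix size and is essentially optimal. Witnesses turn progressive alternating direction pivoting into a certified strong rank-revealing factorization of cost linear in $m+n$. After a weighted refinement, they give the accuracy of the truncated SVD at nearly linear cost.

Sign regularity is assumed by the schemes and is not verified by them. It needs a linear ordering of the rows and columns, so it does not cover the general two- and three-dimensional point sets tested in \cite{xia}. Proposition \ref{prop:noise} treats perturbed entries for the certificate, but a full rounding error analysis of the schemes is still missing. It also remains open whether the number of rows in Theorem \ref{thm:svd} can be made nearly linear in $k$.

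\end{document}
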